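# A SHORT PROOF OF THE COVARIANCE THEOREM FOR THE CONJUGATE GRADIENT SAMPLER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker and Fox expressed the covariance matrices realized by the conjugate gradient (CG) sampler in terms of the Lanczos tridiagonal matrix and its Ritz pairs. This paper gives a short proof of their entire theorem, for a symmetric positive definite matrix in exact arithmetic. After rescaling, the two vector recurrences of CG become two matrix equations containing the same bidiagonal matrix. Each equation displays a factor of one covariance matrix, so each covariance formula takes one multiplication. That step uses neither conjugacy nor orthogonality. The same equations supply the orthogonality needed for the spectral statements and the norm bound, so no result about CG or the Lanczos method is assumed.

**Key words.** conjugate gradient, Gaussian sampler, covariance, Lanczos, Ritz pair, bidiagonal matrix

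**AMS subject classifications.** 65F10, 65F15, 60G15

## 1. Introduction

Large Gaussian models often involve a symmetric positive definite matrix $A$ that can be applied to a vector but is too expensive to factor. Schneider and Willsky [9] used the Lanczos process to draw approximate samples from $N(0,A)$ in this setting. Parker and Fox [8] showed that one extra update inside the CG method of Hestenes and Stiefel [3] yields an approximate sample $y^k$ from $N(0,A^{-1})$, and with it an approximate sample $c^k=Ay^k$ from $N(0,A)$. Their main result [8, Theorem 3.1] identifies the covariance matrices of both samples in terms of the Lanczos matrix $T_k$.

The proof in [8] starts from the conjugacy of the search directions and the correspondence between CG residuals and Lanczos vectors. It computes a QR factorization of the matrix of directions, converts Lanczos coefficients to CG coefficients, and evaluates the last diagonal entry of $T_k^{-1}$. For the norm bound, it extends the Lanczos basis to $\mathbb R^n$ and applies eigenvalue perturbation theorems to a rank one update of $T_k$.

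We know of no other published proof of the whole theorem, but later work offers shortcuts for parts of it. The matrix $S(S^TAS)^{-1}S^T$ depends only on the range of $S$, so CG and Lanczos give the same approximate inverse; see Wenger et al. [11] and Stankewitz and Szabó [10, Corollary 6.3]. The covariance of $c^k$ is then a Nyström approximation, whose block form and eigenvalues are described by Nakatsukasa and Tang [5, section 2.2]. A proof assembled from these facts still needs the conjugacy theorem and the CG–Lanczos correspondence as inputs. It must also still express a corner entry involving $T_k^{-1}$ (compare [1, eq. (16)]) in CG coefficients.

In this paper we work directly from the recurrences, which after rescaling read

$$V_k=U_kL_k^T,\qquad AU_k=V_kL_k+s_kv^ke^T.$$

Here $U_k$ holds the directions, $V_k$ holds the residuals, and $L_k$ is bidiagonal. The two covariance matrices are $U_kU_k^T$ and $(AU_k)(AU_k)^T$, so they can be read off. No entry of an inverse is evaluated, no basis is extended, and the norm bound comes from the Pythagorean theorem. Orthogonality follows from the symmetry of a single matrix.

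The ingredients are classical. Bidiagonal forms of the CG recurrences appear in [2, section 10.2] and [7], and an unscaled version of the first equation is in [8, Appendix A.1]. Our $L_k$ is the known Cholesky factor of $T_k$, in the scaling used by Meurant and Tichý [4]; this factor also underlies the sampler in [9]. Obtaining inner products by comparing a symmetric matrix with its transpose is a device from Paige's analysis of the Lanczos method [6]. Our contribution is the observation that the two equations, taken together, give the whole theorem with no other input from Krylov theory.

Section 2 describes the sampler, derives the two equations, and connects them to the Lanczos method. Section 3 proves the theorem and records what remains true when conjugacy is lost. Section 4 contains two small examples. The theorem depends only on Lemmas 2.1 and 2.2.

## 2. Mathematical preliminaries

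**2.1. The CG sampler.** Throughout, $A$ is an $n\times n$ symmetric positive definite matrix and $\|\cdot\|$ is the 2-norm. Arithmetic is exact unless stated otherwise. We keep the sign conventions of [8] and omit the update of the approximate solution of $Ax=b$, which does not affect the samples.

ALGORITHM 1 (CG sampler [8]). *Given $b$ and $y^0$ with $r^0=b-Ay^0\ne0$, set $p^0=r^0$. For $j=0,1,\dots$, while $r^j\neq0$:*

1. $d_j=p^{jT}Ap^j$ *and* $\gamma_j=\|r^j\|^2/d_j$.
2. $y^{j+1}=y^j+z_jp^j/\sqrt{d_j}$, *where $z_j\sim N(0,1)$ is a new independent draw.*
3. $r^{j+1}=r^j-\gamma_jAp^j$.
4. $\beta_{j+1}=-\|r^{j+1}\|^2/\|r^j\|^2$ *and* $p^{j+1}=r^{j+1}-\beta_{j+1}p^j$.

Let $k\ge1$ be any number of completed iterations, such as the number selected by a tolerance on $\|r^k\|$, and put $c^k=Ay^k$. Given $(y^0,b)$, the residuals, directions, and coefficients are deterministic. The proof of Lemma 2.2 confirms that no division by zero occurs.

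**2.2. The recurrences in bidiagonal form.** Rescale the vectors and coefficients by

$$u^j=(-1)^j\frac{p^j}{\sqrt{d_j}},\qquad v^j=(-1)^j\frac{r^j}{\|r^j\|},\qquad a_j=\frac1{\sqrt{\gamma_j}},\qquad s_{j+1}=\sqrt{\frac{|\beta_{j+1}|}{\gamma_j}}.\tag{2.1}$$

If $r^k=0$, then $s_k=0$, and we set $v^k=0$. Let $U_k=[u^0\ \cdots\ u^{k-1}]$ and $V_k=[v^0\ \cdots\ v^{k-1}]$, and let $e$ be the last column of the $k\times k$ identity. Define

$$L_k=\begin{pmatrix}a_0&&&\\ s_1&a_1&&\\ &\ddots&\ddots&\\ &&s_{k-1}&a_{k-1}\end{pmatrix},\qquad T_k=L_kL_k^T,\qquad \eta_j=a_{j-1}s_j.\tag{2.2}$$

Since every $a_j$ is positive, $L_k$ is invertible, and $T_k$ is positive definite and tridiagonal with subdiagonal $\eta_1,\dots,\eta_{k-1}>0$. The last column of $L_k$ is $a_{k-1}e$, so

$$s_kL_ke=\eta_ke.\tag{2.3}$$

LEMMA 2.1. *Steps 4 and 3 of Algorithm 1 give, respectively,*

$$V_k=U_kL_k^T\qquad\text{and}\qquad AU_k=V_kL_k+s_kv^ke^T.\tag{2.4}$$

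*Proof.* Substitute (2.1) into the two steps. The substitution is written out in Appendix A.1. □

**2.3. Recovering the Lanczos method.** Starting from a unit vector $v^0$, the Lanczos method is the recurrence

$$\eta_{j+1}v^{j+1}=Av^j-\alpha_jv^j-\eta_jv^{j-1},\qquad \alpha_j=v^{jT}Av^j,\tag{2.5}$$

where $\eta_0v^{-1}=0$ and $\eta_{j+1}$ is the norm of the right side. It stops when that norm is zero. The Lanczos matrix is the symmetric tridiagonal matrix with diagonal entries $\alpha_j$ and subdiagonal entries $\eta_j$. The next lemma, whose content is classical, justifies our use of the same symbols in section 2.2.

LEMMA 2.2. *The vectors in (2.1) satisfy $V_k^TV_k=I$ and $V_k^Tv^k=0$. The quantities $v^j$, $\eta_j$, and $T_k$ in (2.1)–(2.2) are those of the Lanczos method started at $r^0/\|r^0\|$.*

*Proof.* Suppose that $V_k^TV_k=I$, as is true for $k=1$. Multiplying the second equation of (2.4) on the left by $U_k^T=L_k^{-1}V_k^T$ gives

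$$U_k^TAU_k-I=s_k(U_k^Tv^k)e^T.$$

The left side is symmetric, and its diagonal is zero by the definition of $d_j$. The right side is zero outside its last column. Hence both sides vanish. Since $s_k>0$ unless $v^k=0$, we get $U_k^Tv^k=0$, and so $V_k^Tv^k=L_kU_k^Tv^k=0$. If $r^k\ne0$, this shows that $V_{k+1}^TV_{k+1}=I$. It also shows that $r^k\perp p^{k-1}$, so $p^k\neq0$ and $d_k>0$, and the induction continues.

Next, multiply the second equation of (2.4) on the right by $L_k^T$ and use (2.3):

$$AV_k=V_kT_k+\eta_kv^ke^T.$$

The columns of this equation have the form (2.5). By the orthogonality just proved, taking the inner product with $v^j$ identifies $\alpha_j$, and taking norms identifies $\eta_{j+1}$. □

Let $q^1,\dots,q^k$ be orthonormal eigenvectors of $T_k$, with eigenvalues $0<\theta_1^k<\dots<\theta_k^k$. The eigenvalues are distinct because, the subdiagonal being nonzero, an eigenvector for a given eigenvalue is determined by its first entry. The *Ritz pairs* $(\theta_i^k,V_kq^i)$ are the Lanczos estimates of eigenpairs of $A$.

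## 3. Covariances of the CG samples

**3.1. The covariance theorem.** We can now prove [8, Theorem 3.1].

THEOREM 3.1 (Parker and Fox). *Let $A$ be symmetric positive definite, and run $k\geq1$ iterations of Algorithm 1 in exact arithmetic. Then*

$$\operatorname{Var}(y^k|y^0,b)=V_kT_k^{-1}V_k^T.\tag{3.1}$$

*This matrix has exactly $k$ nonzero eigenvalues, namely $1/\theta_i^k$, with the Ritz vectors $V_kq^i$ as eigenvectors. Moreover,*

$$\operatorname{Var}(c^k|y^0,b)=V_kT_kV_k^T+\eta_k\left(v^kv^{(k-1)T}+v^{k-1}v^{kT}\right)+\left|\frac{\beta_k}{\gamma_{k-1}}\right|v^kv^{kT},\tag{3.2}$$

*and*

$$\|\operatorname{Var}(c^k|y^0,b)\|\le\theta_k^k+\left|\frac{\beta_k}{\gamma_{k-1}}\right|.\tag{3.3}$$

*If $r^k=0$, then $\operatorname{Var}(c^k|y^0,b)=V_kT_kV_k^T$, and its $k$ eigenpairs with nonzero eigenvalue are the Ritz pairs $(\theta_i^k,V_kq^i)$.*

*Proof.* By step 2, $y^k=y^0+\sum_{j<k}(-1)^jz_ju^j$. The two covariance matrices are therefore $U_kU_k^T$ and $(AU_k)(AU_k)^T$. By (2.4),

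$$U_kU_k^T=V_kL_k^{-T}L_k^{-1}V_k^T,\qquad (AU_k)(AU_k)^T=(V_kL_k+s_kv^ke^T)(V_kL_k+s_kv^ke^T)^T.$$

The first product is (3.1). The second expands to (3.2), since $s_kV_kL_ke=\eta_kv^{k-1}$ by (2.3) and $s_k^2=|\beta_k/\gamma_{k-1}|$ by definition.

For any unit vector $x\in\mathbb R^k$, (2.4) and the orthogonality in Lemma 2.2 give

$$\|AU_kx\|^2=\|L_kx\|^2+s_k^2(e^Tx)^2\le\|L_k\|^2+s_k^2.$$

This is (3.3), because $\|AU_k\|^2=\|\operatorname{Var}(c^k|y^0,b)\|$ and $\|L_k\|^2=\|T_k\|=\theta_k^k$.

If $r^k=0$, then $s_k=\eta_k=0$, and only the first term of (3.2) remains. Both statements about eigenpairs now follow from

$$V_kT_k^{\pm1}V_k^T=\sum_{i=1}^k(\theta_i^k)^{\pm1}(V_kq^i)(V_kq^i)^T,$$

in which the vectors $V_kq^i$ are orthonormal. □

**3.2. The formulas without conjugacy.** Parker and Fox state their theorem for as long as conjugacy and orthogonality are maintained. Our derivation of (3.1) and (3.2) used only (2.4), and each column of (2.4) involves just two consecutive iterations. With $T_k$ defined by (2.2), the errors in the two formulas are therefore controlled by the errors in the individual updates.

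COROLLARY 3.2. *Fix any vectors $p^0,\dots,p^{k-1}$ and $r^0,\dots,r^k$ with $r^j\neq0$ for $j<k$, and any scalars $d_j>0$, $\gamma_j>0$, and $\beta_{j+1}$ for $j<k$. Use definitions (2.1)–(2.2), and form $y^k$ by step 2 and $c^k=Ay^k$ exactly. Put*

$$E=V_k-U_kL_k^T,\qquad F=AU_k-V_kL_k-s_kv^ke^T,\qquad \delta=\|E\|\,\|T_k^{-1}\|^{1/2},$$

*and let $C_k$ denote the right side of (3.2). Then*

$$\|\operatorname{Var}(y^k|y^0,b)-V_kT_k^{-1}V_k^T\|\le\delta\,(2\|U_k\|+\delta),$$

$$\|\operatorname{Var}(c^k|y^0,b)-C_k\|\le\|F\|\,(2\|AU_k\|+\|F\|).$$

*Proof.* The two estimates are derived in Appendix A.2. □

REMARK 1. *The corollary applies to the vectors and coefficients stored by a floating point run, before or after conjugacy is lost. It does not bound $E$ and $F$ in terms of machine precision, and it does not cover rounding in the formation of $y^k$ and $c^k$. It also does not extend (3.3) or the statements about eigenpairs, whose proofs use orthogonality.*

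## 4. Examples

Both examples take

$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad y^0=0.$$

**4.1. An exact run.** Algorithm 1 gives $\gamma_0=\gamma_1=1$, $\beta_1=-1$, $r^1=(0,-1)^T$, $p^1=(1,-1)^T$, and $r^2=0$. Thus

$$V_2=I,\qquad L_2=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad U_2=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$

After one iteration, $c^1=z_0(1,1)^T$. Its covariance has norm $2=\theta_1^1+|\beta_1/\gamma_0|$, so the bound (3.3) is attained. After two iterations the covariances are $U_2U_2^T=A^{-1}$ and $L_2L_2^T=A$.

**4.2. A run without orthogonality.** Replace $d_0=1$ by the incorrect value $d_0=2$. Then $\gamma_0=1/2$ and $r^1=(1/2,-1/2)^T$, which is not orthogonal to $r^0$. We have $T_1=2$, $\eta_1=\sqrt2$, $s_1=1$, and $v^1=(-1,1)^T/\sqrt2$. The right side of (3.2) is

$$\begin{pmatrix}2&0\\0&0\end{pmatrix}+\begin{pmatrix}-2&1\\1&0\end{pmatrix}+\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

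This is still the covariance of $c^1=z_0(1,1)^T/\sqrt2$, as Corollary 3.2 predicts, since here $E=F=0$.

## 5. Conclusions

The direction update of CG factors the covariance of $y^k$, and the residual update factors the covariance of $c^k$. Because both updates contain the same bidiagonal matrix, the formulas of Parker and Fox follow by multiplication. Orthogonality, itself a short consequence of the two updates, is needed only to identify the Ritz pairs and to bound the norm.

## Appendix

**A.1. Proof of Lemma 2.1.** The definitions of $\gamma_j$ and $\beta_{j+1}$ give

$$a_j=\frac{\sqrt{d_j}}{\|r^j\|},\qquad s_{j+1}=\frac{\sqrt{d_j}\,\|r^{j+1}\|}{\|r^j\|^2}.$$

For $1\le j<k$, step 4 says that $r^j=p^j-(\|r^j\|^2/\|r^{j-1}\|^2)\,p^{j-1}$. Multiplying by $(-1)^j/\|r^j\|$ gives

$$v^j=a_ju^j+s_ju^{j-1},$$

while $r^0=p^0$ gives $v^0=a_0u^0$. For $0\le j<k$, step 3 says that $Ap^j=(d_j/\|r^j\|^2)(r^j-r^{j+1})$. Multiplying by $(-1)^j/\sqrt{d_j}$ gives

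$$Au^j=a_jv^j+s_{j+1}v^{j+1}.$$

These are the columns of the two equations in (2.4). □

**A.2. Proof of Corollary 3.2.** The covariances are still $U_kU_k^T$ and $(AU_k)(AU_k)^T$. The multiplications in the proof of Theorem 3.1 show that

$$V_kT_k^{-1}V_k^T=(U_k+EL_k^{-T})(U_k+EL_k^{-T})^T,\qquad C_k=(AU_k-F)(AU_k-F)^T.$$

Now apply $\|(X+H)(X+H)^T-XX^T\|\le\|H\|(2\|X\|+\|H\|)$ to each, noting that $\|EL_k^{-T}\|\le\delta$. □

## REFERENCES

[1] H. FIFEN, I. KARAMBAL, AND P. HENNIG, *Stochastic Lanczos quadrature for computational uncertainty in linear algebra*, preprint, arXiv:2609.10080, 2026.

[2] G. H. GOLUB AND C. F. VAN LOAN, *Matrix Computations*, 3rd ed., The Johns Hopkins University Press, Baltimore, 1996.

[3] M. R. HESTENES AND E. STIEFEL, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[4] G. MEURANT AND P. TICHÝ, *Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG*, Numer. Algorithms, 82 (2019), pp. 937–968.

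[5] Y. NAKATSUKASA AND Z. TANG, *Finding accurate eigenvalues and eigenvectors of positive semi-definite matrices given a subspace*, preprint, arXiv:2605.05043, 2026.

[6] C. C. PAIGE, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), pp. 341–349.

[7] C. C. PAIGE AND M. A. SAUNDERS, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[8] A. PARKER AND C. FOX, *Sampling Gaussian distributions in Krylov spaces with conjugate gradients*, SIAM J. Sci. Comput., 34 (2012), pp. B312–B334.

[9] M. K. SCHNEIDER AND A. S. WILLSKY, *A Krylov subspace method for covariance approximation and simulation of random processes and fields*, Multidimens. Syst. Signal Process., 14 (2003), pp. 295–318.

[10] B. STANKEWITZ AND B. SZABÓ, *Contraction rates for conjugate gradient and Lanczos approximate posteriors in Gaussian process regression*, preprint, arXiv:2406.12678, 2024.

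[11] J. WENGER, G. PLEISS, M. PFÖRTNER, P. HENNIG, AND J. P. CUNNINGHAM, *Posterior and computational uncertainty in Gaussian processes*, in Advances in Neural Information Processing Systems 35, 2022; arXiv:2205.15449.
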